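\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\cg}{\mathcal{G}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indep}{\mathrel{\text{$\perp\mkern-10mu\perp$}}}
\newcommand{\M}[1]{\mathcal{M}_\ast(\cg,#1)}
\newcommand{\critdag}[1]{\cg^\ast_{#1}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Crit}{Crit}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\pa}{pa}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
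\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the maxoid fan theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A maxoid is the set of $C^\ast$-separation statements of a weighted directed acyclic graph. By a theorem of Boege, Ferry, Hollering and Nowell, the generic maxoids of a fixed graph index the maximal cones of a complete fan, and passing to a face can only enlarge the maxoid. We give an elementary proof which needs neither a wall-crossing analysis nor tropical geometry. Conditioning on initial segments of a topological order reveals the first edge of each critical path, and faces of all dimensions are then handled at once by recording which paths are critical.
\end{abstract}

\section{Introduction}

Max-linear Bayesian networks, due to Gissibl and Kl\"uppelberg~\cite{GK}, describe how extreme events spread along the edges of a directed acyclic graph (DAG) $\cg=(V,E)$. Given edge weights $C=(c_{ij})\in\RR^E$ and independent, positive, atom-free random variables $Z_j$, the model is
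\begin{equation}
  X_j=\max\Bigl(Z_j,\ \max_{i\in\pa(j)}\mathrm{e}^{c_{ij}}X_i\Bigr),\qquad j\in V.
\end{equation}
Its conditional independence (CI) statements vary with the weights. Am\'endola, Kl\"uppelberg, Lauritzen and Tran~\cite{AKLT} captured this dependence by a criterion called $C^\ast$-separation, which is phrased in terms of the paths of maximal weight, or \emph{critical paths}. Boege, Ferry, Hollering and Nowell~\cite{BFHN} named the resulting set $\M{C}$ of CI statements a \emph{maxoid}.

Call $C$ \emph{generic} if no two critical paths have the same endpoints, and let $\ch_\cg\subseteq\RR^E$ be the set of non-generic weight matrices. The subject of this note is the main theorem of~\cite{BFHN}, which is stated first in the introduction of that paper and again as its Theorem~2.9 and Corollary~2.13.

\begin{theorem*}
Let $\cg$ be a DAG. For each generic $C$, the set
\[
  \cone_\cg(C):=\{D\in\RR^E\setminus\ch_\cg:\M{D}=\M{C}\}
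\]
is an open polyhedral cone of full dimension. The closures of these cones, together with their faces, make up a complete fan $\cf_\cg$. The maxoid is constant on the relative interior of each cone of $\cf_\cg$, and this defines an inclusion-reversing surjection from $\cf_\cg$ onto the set of all maxoids of~$\cg$.
\end{theorem*}

In \cite[Section~2]{BFHN}, too, $\ch_\cg$ is the set of non-generic matrices, but it is called a hyperplane arrangement. In general it is only contained in one. Removing the whole arrangement leads to the same fan (Remark~\ref{rmk:arrangement}), whereas the first assertion can fail for every finite union of hyperplanes (Example~\ref{eg:arrangement}). This is the reason for our wording.

The proof in~\cite{BFHN} first matches generic maxoids with systems of critical paths (Lemma~2.4 there) and reads off the inequalities of the open cones (Theorem~2.9). It then computes the maxoid on a wall between two cones (Theorem~2.11), first for a graph made of two paths and then for a general graph by a case distinction. The conclusion is extended from walls to smaller faces. Finally, tropical hypersurfaces and Minkowski sums identify $\cf_\cg$ with a normal fan (Theorem~3.1).

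We keep the first two statements and replace everything after them by one observation: \emph{the inequalities of a closed cone are indexed by paths, and an inequality is tight exactly when its path is critical}. The fan axioms follow directly. So does the reversal of inclusions, because additional critical paths can only create separations. We also give a new proof of the first statement. The argument for \cite[Lemma~2.4]{BFHN} conditions on a single node, which does not always distinguish two generic maxoids (Example~\ref{eg:wheel}). We condition on an initial segment of a topological order, and this eliminates four of the five types of connecting paths. Only two textbook facts about faces of polyhedra are quoted.

Several ingredients have a history. Initial segments serve as conditioning sets in the ordered Markov property of Bayesian networks~\cite{LDLL}, and recovering optimal paths from their first steps is Bellman's principle of optimality~\cite{Bellman}. Subdivisions of weight space according to optimal paths were studied, without reference to CI, by Tran~\cite{Tran} and by Joswig and Schr\"oter~\cite{JS}. The related problem of learning an unknown graph from its $C^\ast$-separations is treated by Am\'endola, Hollering and Nowell~\cite{AHN}.

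Section~\ref{sec:paths} compares maxoids with sets of critical paths, and Section~\ref{sec:fan} completes the proof. Section~\ref{sec:nongeneric} is not needed for the theorem. It recovers the wall-crossing formula of~\cite{BFHN} in every codimension and justifies the comments on $\ch_\cg$ made above.

\section{Critical Paths and \texorpdfstring{$C^\ast$}{C*}-separation}
\label{sec:paths}

Fix a DAG $\cg=(V,E)$ and label its nodes $1,\dots,n$ so that $i<j$ for every edge $i\to j$. For $i\ne j$, write $P(i,j)$ for the set of directed paths from $i$ to $j$. The \emph{weight} of such a path $\pi$ under $C\in\RR^E$ is $\omega_C(\pi)=\sum_{e\in\pi}c_e$, and $\pi$ is \emph{critical} if no path in $P(i,j)$ is heavier. Let $\Crit(C)$ be the set of all critical paths, over all pairs of endpoints.

Thus $C$ is generic when $\Crit(C)$ has exactly one element in each non-empty $P(i,j)$. A non-generic matrix lies on one of the finitely many hyperplanes
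\begin{equation}\label{eq:hyperplanes}
  \{C\in\RR^E:\omega_C(\pi)=\omega_C(\rho)\},\qquad \pi,\rho\in P(i,j),\ \pi\neq\rho,
\end{equation}
so the generic matrices are dense in $\RR^E$.

\begin{definition}[\cite{AKLT,BFHN}]\label{def:sep}
For $L\subseteq V$, the \emph{critical DAG} $\critdag{C,L}$ has node set $V$. It contains the edge $u\to v$ if and only if $P(u,v)\neq\emptyset$ and no critical path from $u$ to $v$ has an interior node in~$L$.

Distinct nodes $i,j\notin L$ are \emph{$C^\ast$-connected given $L$} if, possibly after exchanging $i$ and $j$, the graph $\critdag{C,L}$ contains one of the paths
\begin{equation}\label{eq:types}
\begin{gathered}
  i\to j,\qquad i\leftarrow p\to j,\qquad i\to\ell\leftarrow j,\\
  i\leftarrow p\to\ell\leftarrow j,\qquad i\leftarrow p\to\ell\leftarrow q\to j,
\end{gathered}
\end{equation}
on distinct nodes with $\ell\in L$ and $p,q\notin L$. The \emph{maxoid} $\M{C}$ consists of the statements $[I\indep J\mid L]$, for disjoint $I,J,L\subseteq V$, such that no node of $I$ is $C^\ast$-connected to a node of $J$ given~$L$.
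\end{definition}

\begin{example}\label{eg:wheel}
Take a diamond on the nodes $2,3,4,5$ and add a common parent $1$.
\begin{center}
\begin{tikzpicture}[inner sep=1pt]
\node[draw,circle] (1) at (0,0) {\strut$1$};
\node[draw,circle] (2) at (0,1.3) {\strut$2$};
\node[draw,circle] (3) at (-1.5,0) {\strut$3$};
\node[draw,circle] (4) at (1.5,0) {\strut$4$};
\node[draw,circle] (5) at (0,-1.3) {\strut$5$};
\foreach \s/\t in {1/2,1/3,1/4,1/5,2/3,2/4,3/5,4/5} {\draw[->] (\s) -- (\t);}
\end{tikzpicture}
\end{center}
Give weight $0$ to the edges leaving $1$ and negative weights to the others. Each edge $1\to v$ is then the only critical path from $1$ to $v$. If $1\notin L$, any two nodes outside $L$ are therefore connected by a path of the form $1\to j$ or $i\leftarrow1\to j$. If $L=\{1\}$, the critical DAG does not depend on the weights. Hence no statement with $|L|\le1$ tells us which of $2\to3\to5$ and $2\to4\to5$ is heavier. The statement $[2\indep5\mid1,3]$ does: by Lemma~\ref{lem:segment} below, it holds exactly when $2\to3\to5$ is critical.
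\end{example}

\begin{lemma}\label{lem:monotone}
For any $C,D\in\RR^E$, if $\Crit(C)\subseteq\Crit(D)$, then $\M{C}\subseteq\M{D}$.
\end{lemma}

\begin{proof}
For every $L$, the graph $\critdag{D,L}$ is a subgraph of $\critdag{C,L}$ by Definition~\ref{def:sep}. So a connecting path for $D$ is also one for $C$.
\end{proof}

\begin{lemma}\label{lem:segment}
Let $i<k<j$ and $L=\{1,\dots,k\}\setminus\{i\}$. Then $[i\indep j\mid L]\in\M{C}$ if and only if $i\to j$ is not an edge of $\critdag{C,L}$.
\end{lemma}

\begin{proof}
Edges of $\critdag{C,L}$ go from smaller to larger nodes, so none of them enters $L\cup\{i\}=\{1,\dots,k\}$ from outside. The nodes $j,p,q$ in \eqref{eq:types} lie outside this set. Each path in \eqref{eq:types}, with or without the exchange of $i$ and $j$, has an edge from one of these nodes to $i$ or $\ell$, the only exception being the path $i\to j$.
\end{proof}

\begin{proposition}\label{prop:generic}
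For generic $C$ and $D$, we have $\M{C}=\M{D}$ if and only if $\Crit(C)=\Crit(D)$.
\end{proposition}

\begin{proof}
Equal sets of critical paths give equal maxoids by Lemma~\ref{lem:monotone}. Suppose now that $\Crit(C)\neq\Crit(D)$. Choose $i$ as large as possible such that, for some $j$, the $C$-critical path $\pi$ and the $D$-critical path $\rho$ in $P(i,j)$ differ. Let $i\to k$ and $i\to k'$ be the first edges of $\pi$ and $\rho$. A final portion of a critical path is critical, since a heavier replacement would make the whole path heavier. The maximality of $i$ thus forces $k\neq k'$, and by symmetry we may assume $k<k'\le j$.

The set $L=\{1,\dots,k\}\setminus\{i\}$ contains the interior node $k$ of $\pi$. It contains no interior node of $\rho$, as these are all at least $k'$. So $i\to j$ is an edge of $\critdag{D,L}$ but not of $\critdag{C,L}$. By Lemma~\ref{lem:segment}, the statement $[i\indep j\mid L]$ lies in $\M{C}$ but not in $\M{D}$.
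\end{proof}

\section{The Maxoid Fan}
\label{sec:fan}

A \emph{fan} is a finite collection of polyhedral cones which is closed under taking faces and in which any two cones meet in a face of both. It is \emph{complete} if it covers the ambient space. We use two standard facts about a cone given by finitely many weak homogeneous linear inequalities. Its faces, the cone itself included, are the sets obtained by turning some of the inequalities into equations \cite[Section~8.3]{Schrijver}. Each of its points lies in the relative interior of a face \cite[Theorem~18.2]{Rockafellar}.

We now prove the theorem from the introduction, including the explicit inequalities of~\cite{BFHN}.

\begin{theorem}\label{thm:main}
Let $\cg$ be a DAG.
\begin{enumerate}
\item[(1)] Let $C$ be generic, and write $\sigma_{ij}$ for its critical path in each non-empty $P(i,j)$. Then $\cone_\cg(C)$ is the full-dimensional open polyhedral cone of all $D\in\RR^E$ with
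\begin{equation}\label{eq:cone}
  \omega_D(\sigma_{ij})>\omega_D(\pi)\qquad\text{for all $i,j$ and all $\pi\in P(i,j)\setminus\{\sigma_{ij}\}$.}
\end{equation}
\item[(2)] The closures of these cones and their faces form a complete fan $\cf_\cg$, whose maximal cones correspond bijectively to the maxoids of generic matrices.
\item[(3)] Setting $\Phi(F):=\M{C}$ for any $C\in\relint F$ gives a well-defined surjection from $\cf_\cg$ onto $\{\M{C}:C\in\RR^E\}$. If $F_1\subseteq F_2$, then $\Phi(F_1)\supseteq\Phi(F_2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The inequalities \eqref{eq:cone} say that $\Crit(D)=\Crit(C)$, which in particular makes $D$ generic. By Proposition~\ref{prop:generic}, their solution set is $\cone_\cg(C)$. It is open and contains $C$, so it has full dimension.

\smallskip
(2) For a set $S$ of paths, put
\[
  K(S):=\{D\in\RR^E:S\subseteq\Crit(D)\}.
\]
Let $\sigma=\Crit(C)$ with $C$ generic. Then $K(\sigma)$ is defined by \eqref{eq:cone} with $\ge$ in place of $>$. It is the closure of $\cone_\cg(C)$, because $D+tC$ satisfies \eqref{eq:cone} for all $D\in K(\sigma)$ and $t>0$. There is one inequality for each path $\pi\notin\sigma$, and for $D\in K(\sigma)$ we have
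\begin{equation}\label{eq:tight}
  \Crit(D)=\sigma\cup\{\pi\notin\sigma:\text{the inequality of $\pi$ is tight at $D$}\}.
\end{equation}
Hence the faces of $K(\sigma)$ are the sets $K(S)$ with $S\supseteq\sigma$, and the faces of such a $K(S)$ are the sets $K(T)$ with $T\supseteq S$. So the finite collection $\cf_\cg$ is closed under taking faces, and any two of its members meet in the common face
\[
  K(S)\cap K(T)=K(S\cup T).
\]
The union of $\cf_\cg$ is closed and contains the dense set of generic matrices, so it is $\RR^E$. The maximal cones are the full-dimensional cones $K(\sigma)$. Their interiors are the sets $\cone_\cg(C)$, of which there is by definition one for each generic maxoid.

\smallskip
(3) Let $F$ be a face of some $K(\sigma)$ as above. An inequality which is valid on $F$ and tight at a relative interior point of $F$ is tight on all of $F$. Thus \eqref{eq:tight} gives
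\begin{equation}\label{eq:relint}
  \Crit(C)\subseteq\Crit(D)\qquad\text{for all $C\in\relint F$ and $D\in F$,}
\end{equation}
and then $\M{C}\subseteq\M{D}$ by Lemma~\ref{lem:monotone}. Taking both points in $\relint F$ shows that $\Phi$ is well defined. Taking $C\in\relint F_2$ and $D\in\relint F_1$ shows that it reverses inclusions. It is surjective because, by completeness, every matrix lies in the relative interior of a cone of~$\cf_\cg$.
\end{proof}

\section{Non-generic Weight Matrices}
\label{sec:nongeneric}

According to \cite[Theorem~2.11]{BFHN}, the maxoid of a wall is the union of the maxoids on its two sides. The corresponding formula for smaller faces is asserted there as a consequence. We did not need either statement, but a single perturbation proves both.

\begin{corollary}\label{cor:union}
For every $F\in\cf_\cg$, the maxoid $\Phi(F)$ is the union of the maxoids of the maximal cones containing~$F$.
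\end{corollary}

\begin{proof}
The union lies in $\Phi(F)$ by Theorem~\ref{thm:main}\,(3). For the other inclusion, fix $C\in\relint F$ and a conditioning set $L$. Obtain $C'$ from $C$ by adding $\varepsilon>0$ to the weight of each edge ending in $L$. For small $\varepsilon$, the $C'$-critical paths in $P(i,j)$ are those $C$-critical paths in $P(i,j)$ which have the most interior nodes in $L$. Since strict inequalities survive small perturbations, there is a generic $D$ near $C'$ with $\Crit(D)\subseteq\Crit(C')\subseteq\Crit(C)$.

The $D$-critical path in $P(i,j)$ has an interior node in $L$ if and only if some $C$-critical path in $P(i,j)$ does. Therefore $\critdag{D,L}=\critdag{C,L}$, and every statement of $\Phi(F)$ with conditioning set $L$ belongs to $\M{D}$. This is the maxoid of the maximal cone $K(\Crit(D))$, which contains $F$ by~\eqref{eq:relint}.
\end{proof}

It remains to compare $\ch_\cg$ with an actual hyperplane arrangement.

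\begin{remark}\label{rmk:arrangement}
Let $\mathcal{A}_\cg\supseteq\ch_\cg$ be the union of the hyperplanes \eqref{eq:hyperplanes}. Grouping the matrices outside $\mathcal{A}_\cg$ by their maxoids produces the sets $\cone_\cg(C)\setminus\mathcal{A}_\cg$. Each of them is dense in the open cone $\cone_\cg(C)$. Their closures, the fan $\cf_\cg$ and the map $\Phi$ are thus the same as before.
\end{remark}

\begin{example}\label{eg:arrangement}
Let $\cg$ be the union of the paths $1\to2\to4$, $1\to3\to4$ and $1\to4$. Their weights $x,y,z$ are linearly independent forms on $\RR^E$. By Theorem~\ref{thm:main} there are three generic maxoids, according to which of $x,y,z$ is largest. Suppose that $\mathcal{A}$ is a finite union of hyperplanes such that grouping the matrices outside $\mathcal{A}$ by their maxoids gives open convex sets.

Every neighborhood of a point with $x=y>z$ contains matrices with different maxoids, so openness forces this point into $\mathcal{A}$. These points form a non-empty relatively open subset of the hyperplane $\{x=y\}$, which finitely many other hyperplanes cannot cover. Hence $\{x=y\}\subseteq\mathcal{A}$. But the region $z>\max(x,y)$ has a constant maxoid and contains points outside $\mathcal{A}$ on both sides of $\{x=y\}$. This contradicts convexity. So in the first assertion of the theorem, $\ch_\cg$ cannot in general be taken to be a union of whole hyperplanes.
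\end{example}

\end{document}
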